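# A ladder of rates: Learning using privileged information in models closed under reweighting

Claude

*Autonomous unpublished manuscript*

**Abstract**

Vapnik and Vashist (2009) introduced privileged information to speed up learning, and showed that an ideal teacher improves the rate $n^{-1/2}$ to about $n^{-1}$. This paper asks which other rates a teacher can produce.

We consider binary classification in which the teacher comments on $n$ independent lessons of a fixed size $m$, and the student competes with the teacher's rule. The comments may be of any form and may be noisy, and no capacity bound is imposed. We assume that the admissible distributions are closed under reweighting. Then the minimax excess error at fixed confidence is either exponentially small or, up to logarithmic factors, $n^{-\alpha}$. Here $\alpha$ is $0$, $1/2$, $1/k$ or $(k+1)/(2k)$ for an integer $1\le k\le m$, and all these values occur. A student who beats one of these rates at a single sample size, by a factor depending only on $m$, can be converted into a student who attains the next one.

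If, in addition, the teacher's rule is a Bayes rule from a VC class, then $\alpha=(1+\beta)/2$, where $\beta$ is the exponent at which that rule can be identified.

*Keywords:* Privileged information; Learning with teacher; Oracle SVM; Minimax rates; Boosting

## 1. Introduction: How fast can one learn from a teacher?

In learning using privileged information (LUPI), training examples come with comments that are absent at the test stage. Vapnik and Vashist (2009) explained the value of such comments through the *Oracle SVM*. A student who is told the slacks of the best rule converges about as fast as in a separable problem. They proposed that a real teacher should approximate this Oracle, and noted that under additional conditions exponents above $1/2$ are possible.

Two questions remain. Which rates can a teacher bring about? And does acceleration require approximating the Oracle, or can a teacher help in some other way?

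Formally, a *problem* is a triple $(P,f,K)$. Here $P$ is a distribution of examples $z=(x,y)\in X\times\{-1,1\}$, the function $f:X\to\{-1,1\}$ is the *teacher's rule*, and $K$ is a Markov kernel into a space $X^*$ of comments. A *lesson* is a tuple

$$(z_1,\dots,z_m,x^*),\qquad z_1,\dots,z_m\ \text{i.i.d. from }P,\qquad x^*\sim K(\cdot\mid z_1,\dots,z_m).$$

The student knows only a set of possible problems. From $n$ independent lessons he must construct a rule on $X$ that is almost as accurate as $f$. Here are three kinds of teacher.

1. The teacher supplies a slack, a noisy slack, or the argument of a correcting function. This is the original LUPI scheme, with $m=1$.
2. The teacher says which of two examples is harder, and is sometimes wrong. Here $m=2$.
3. The teacher examines $m$ cases together, and supplies their distances in his own metric or writes a report on them.

We answer both questions under one assumption on the set of problems: it must be closed under reweighting of $P$ (Section 2.1). The possible exponents then form a finite ladder (Theorem 1), because a constant-factor gain over one rung can be amplified to the next (Theorem 2). If $f$ is a Bayes rule, an exponent above $1/2$ requires that the student be able to reconstruct $f$, even where the labels are pure noise (Theorem 3). The results concern the number of lessons. The constructions are not computationally efficient.

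Earlier theory of LUPI gives sufficient conditions for particular methods (Lopez-Paz, Bottou, Schölkopf, & Vapnik, 2016; Pechyony & Vapnik, 2010; Vapnik & Izmailov, 2015), limits of such methods (Sharoni & Sabato, 2023), and minimax rates for particular teachers (Zhao & Zhu, 2023).

The closest classification of rates is the dichotomy between $n^{-1/2}$ and $n^{-1}$ for VC classes with deterministic or mildly noisy labels (Ben-David & Urner, 2014; Bousquet & Zhivotovskiy, 2021; Ben-David, Hanneke, Mansouri, & Shaeiri, 2026). Finite lists of rates also arise in universal learning, where constants depend on the distribution (Bousquet, Hanneke, Moran, van Handel, & Yehudayoff, 2021; Hanneke & Moran, 2026). Those works fix what the student observes and vary the class of rules. Here both are arbitrary. Theorem 2 is an analogue, for exponents, of the equivalence of weak and strong learning (Schapire, 1990).

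## 2. How privileged information determines the rate

### 2.1. Models of teaching

All rules are measurable. Students may be randomized, and their predictions are jointly measurable in the lessons, the random seed and $x$. For a distribution $Q$ put

$$L_Q(g)=Q\{g(x)\ne y\},\qquad e_Q(g)=L_Q(g)-L_Q(f),$$

$$d_Q(g,g')=Q\{g(x)\ne g'(x)\},\qquad \mu_Q(g)=Q\{g(x)\ne y=f(x)\}.$$

We omit the subscript when $Q=P$, and write $G=\{(x,y):y=f(x)\}$. Splitting the set $\{g\ne f\}$ according to which rule is right gives

$$e_Q(g)\le\mu_Q(g),\qquad d_Q(g,f)=2\mu_Q(g)-e_Q(g).\tag{1}$$

A nonempty set $\mathcal T$ of problems is a *model* if, together with $(P,f,K)$, it contains $(wP,f,K)$ for every bounded probability density $w$ with respect to $P$ such that

$$w(x,f(x))\ge w(x,-f(x))\quad\text{for all }x.\tag{2}$$

To obtain a model, take any collection of pairs $(f,K)$ and allow one of the following:

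- all distributions $P$;
- all $P$ for which $f$ is a Bayes rule, or for which the label noise is below a given level;
- all $P$ under which a given relation holds almost surely, for instance that the slack of $f$ equals a correcting function of $x^*$.

The conditions of Tsybakov (2004) are not preserved by reweighting. Neither is the promise that $f$ is exactly the best rule in a misspecified class. Section 6.3 shows that Theorem 1 can fail under that promise.

A student has *accuracy* $\varepsilon\ge0$ if his output $\hat g$ satisfies $\Pr\{e(\hat g)>\varepsilon\}\le1/20$ for every problem in $\mathcal T$. Let $\varepsilon(n)$ be the infimum of the accuracies attainable with $n$ lessons.

### 2.2. The ladder of exponents

Put $\kappa=10^{-5}/m$. We say that a sequence $\varepsilon(n)$ *has exponent* $\alpha<\infty$ if, for some $C$,

$$\kappa\,n^{-\alpha}\le\varepsilon(n)\le C\left(\frac{\ln^2n}{n}\right)^{\alpha}\quad\text{for all }n\ge2.\tag{3}$$

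It has exponent $\infty$ if it satisfies the upper bound $\varepsilon(n)\le Ce^{-n/C}$. Define

$$\Lambda_m=\left\{0,\tfrac12,\infty\right\}\cup\left\{\frac1k,\ \frac{k+1}{2k}\ :\ k=1,\dots,m\right\}.$$

For example, $\Lambda_3=\{0,\frac13,\frac12,\frac23,\frac34,1,\infty\}$.

**Theorem 1.** *For every model with lessons of size $m$, the sequence $\varepsilon(n)$ has an exponent $\alpha\in\Lambda_m$. Every element of $\Lambda_m$ is the exponent of some such model.*

**Theorem 2.** *Let $\alpha<\alpha'$ be consecutive elements of $\Lambda_m$. Suppose that, in a model, a student $\mathcal A$ has accuracy $\kappa n_0^{-\alpha}$ with $n_0$ lessons, for a single $n_0\ge1$. Then $\varepsilon(n)$ satisfies the upper bound for the exponent $\alpha'$, with $C$ depending only on $m$ and $n_0$. The new student calls $\mathcal A$ as a subroutine and needs no other knowledge of the model.*

Theorem 2 implies the first claim of Theorem 1. Indeed, let $\alpha$ be the largest element of $\Lambda_m$ for which the upper bound holds. It always holds for $0$. If $\alpha$ is finite and the lower bound in (3) fails at some $n_0$, then Theorem 2 contradicts the choice of $\alpha$. The second claim is proved in Section 6.1.

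### 2.3. Teachers who know the Bayes rule

Call $\mathcal T$ a *Bayes model* if $P(y=f(x)\mid x)\ge1/2$ almost surely in each of its problems. Define the *identification error* $\iota(n)$ in the same way as $\varepsilon(n)$, with $d(\hat g,f)$ in place of $e(\hat g)$. The *separable* problems of $\mathcal T$, those with $L(f)=0$, form another Bayes model, on which the two errors coincide.

**Theorem 3.** *Let $\mathcal T$ be a Bayes model with exponent $\alpha$.*

*(a) The sequence $\iota(n)$ has an exponent $\beta\in\{0,\infty\}\cup\{1/k:1\le k\le m\}$.*

*(b) If $\beta_0$ is this exponent for the separable problems of $\mathcal T$, then*

$$\alpha=\min\left\{\beta_0,\ \frac{1+\beta}{2}\right\}.$$

*(c) If all the teacher's rules lie in one class of finite VC dimension, with the usual measurability conditions, then $\alpha=(1+\beta)/2$.*

This is a converse to the Oracle SVM argument. To know $f(x)$ is to know whether $f$ errs on $(x,y)$, which is what a slack above one signals. In a Bayes model, any teacher who raises the exponent above $1/2$ enables the student to predict this on new examples.

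Under (c) there is also a simple test. If $\iota(n)<\kappa$ for one $n\ge2$, then $\alpha\ge(m+1)/(2m)$. Otherwise $\alpha=1/2$.

### 2.4. The key observation: a fast student imitates the teacher or beats him

Given $n_0$, define

$$b_k=\frac1{k+1}\quad(0\le k<m),\qquad b_m=0,\qquad \theta_k=\frac{n_0^{-b_k}}{100m}.\tag{4}$$

Mark each example of $n_0$ lessons independently with probability $\theta_k$. The probability that some lesson has more than $k$ marks is at most $1/100$. For $k<m$ it is at most $n_0(m\theta_k)^{k+1}$, and for $k=m$ it is zero.

**Proposition 1.** *Let $1\le k\le m$, and let $\mathcal A$ have accuracy $\varepsilon_0=\kappa n_0^{-(1+b_k)/2}$ with $n_0$ lessons. Put $\eta=5\varepsilon_0$. Take a problem in the model and a set $D\subset X$ of positive probability, and let*

$$Q=P(\cdot\mid D),\qquad P'=(1-\theta_k)P+\theta_kQ.$$

*With probability at least $0.9$, the rule $u$ that $\mathcal A$ learns from lessons generated by $(P',K)$ satisfies at least one of*

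$$\text{(i) } e(u)<-\eta,\qquad\text{(ii) } e_Q(u)<-\eta,\qquad\text{(iii) } d_Q(u,f)\le\tfrac1{20}.$$

*Proof.* Write $\theta=\theta_k$ and $\tau=100\eta=n_0^{-(1+b_k)/2}/(200m)$. Tilt $P'$ slightly in favour of the teacher:

$$P''=\frac{P'+\tau\,Q(\cdot\cap G)}{1+\tau Q(G)}.$$

The density of $P''$ with respect to $P$ is bounded and satisfies (2). Hence $(P'',f,K)\in\mathcal T$.

Let $t$ be the density of $\tau Q(\cdot\cap G)$ with respect to $P'$. Then $0\le t\le\tau/\theta$ and $\int t\,dP'\le\tau$, so

$$\mathrm{KL}(P''\|P')\le\chi^2(P''\|P')\le\int t^2dP'\le\frac{\tau^2}{\theta}=\frac1{400\,mn_0}.$$

The kernel $K$ is the same in both cases. By Pinsker's inequality, the two laws of $n_0$ lessons differ by less than $1/20$ in total variation. Therefore $e_{P''}(u)\le\varepsilon_0$ with probability at least $0.9$. On this event

$$(1-\theta)e(u)+\theta e_Q(u)+\tau\mu_Q(u)\le2\varepsilon_0\le\eta.$$

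If (i) and (ii) both fail, then $\mu_Q(u)\le2\eta/\tau=1/50$. By (1), $d_Q(u,f)\le1/25+\eta\le1/20$. ∎

The number $\eta$ does not depend on the probability of $D$. Thus a student who is good at one sample size can be used to inspect arbitrarily small regions.

## 3. Background: filtering, boosting and selection

This section adapts three known techniques to lessons. In Sections 3 and 4.1–4.3, $C$ denotes constants that depend only on $m$ and $n_0$. We take $n$ large and use at most three independent batches of $n$ lessons. Since $\varepsilon(n)$ is nonincreasing and at most one, these conventions affect only $C$.

### 3.1. Filtering lessons

Boosting by filtering (Freund, 1995; Schapire, 1990) changes the distribution by discarding examples. Here only whole lessons can be discarded, and this is the source of the integer $k$.

**Proposition 2.** *Let $Q_0,Q_1$ be distributions with densities $q_0\le B$ and $q_1\le1/a$ with respect to $P$. Let $M\ge B^ma^{-k}\ln(100n_0)$. From $Mn_0$ lessons generated by $(P,K)$ one can select $n_0$ whose joint law is within $1/50$, in total variation, of that of $n_0$ independent lessons generated by $((1-\theta_k)Q_0+\theta_kQ_1,K)$.*

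*Proof.* Mark the $mn_0$ required positions as in Section 2.4, and give each required lesson its own block of $M$ lessons. If its marked positions form the set $J$, accept each lesson in its block with probability

$$\prod_{i\in J}a\,q_1(z_i)\prod_{i\notin J}\frac{q_0(z_i)}B.$$

Select the first accepted lesson, or an arbitrary one if none is accepted. An accepted lesson has independent examples with laws $Q_1$ on $J$ and $Q_0$ elsewhere, and its comment is drawn from $K$.

If $|J|\le k$, the acceptance probability is at least $a^kB^{-m}$. So the probability that some block has no accepted lesson is at most $1/100+n_0\exp(-Ma^kB^{-m})\le1/50$. ∎

For $Q_0=P$, $B=1$, $Q_1=P(\cdot\mid D)$ and $a=P(D)$, a lesson is accepted exactly when its marked examples lie in $D$. The student can do this without knowing $P$.

### 3.2. A short list of candidates

The next proof combines the minimax argument for hard-core sets (Impagliazzo, 1995) with enumeration of a learner's outputs (David, Moran, & Yehudayoff, 2016; Hopkins, Kane, Lovett, & Mahajan, 2022).

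**Proposition 3.** *Let $1\le p\le m$, and let $\mathcal A$ have accuracy $\kappa n_0^{-b_p}$ with $n_0$ lessons on the problems of a model that have $L(f)=0$. From $n$ lessons one can construct a list $\mathcal C$ that contains the two constant rules and satisfies $\ln|\mathcal C|\le C\ln^2n$. For every problem of the model with $P(G)\ge1/4$, with probability at least $1-1/n$, some $c^\circ\in\mathcal C$ has*

$$\mu(c^\circ)\le C\left(\frac{\ln n}n\right)^{1/p}.\tag{5}$$

*Proof.* Let $T$ be the least odd integer above $36\ln n$, and draw independent seeds $\omega_1,\dots,\omega_T$. The list consists of the constant rules and all majority votes of

$$\mathcal A(S_1,\omega_1),\dots,\mathcal A(S_T,\omega_T),$$

where each $S_t$ is any $n_0$-tuple of the given lessons. Its size is at most $n^{n_0T}+2$. The rest of the proof only shows that a good member exists, so it may use $P$ and $f$.

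Let $P_G=P(\cdot\mid G)$ and $\rho=(C_1\ln n/n)^{1/p}$. Let $\mathcal Q$ be the set of probability densities with respect to $P_G$ that are bounded by $1/\rho$. For $q\in\mathcal Q$, the distribution $(1-\theta_p)P_G+\theta_p\,qP_G$ defines a problem of the model in which $f$ makes no errors.

For $C_1$ large, Proposition 2 with $B=4$ and $a=\rho/4$ selects an input for $\mathcal A$ from $\lfloor n/T\rfloor$ lessons. Let $\psi_q(z)$ be the probability that the resulting rule errs on $z$. Since $\kappa n_0^{-b_p}=\theta_p/1000$,

$$\int q\,\psi_q\,dP_G\le\frac1{1000}+\frac1{20}+\frac1{50}<\frac15.$$

For a separately continuous bilinear function on two convex sets, one of them compact, the infimum and supremum can be exchanged (Sion, 1958). Apply this to $\mathcal Q$, which is weakly compact in $L^2(P_G)$, and to the convex hull of the functions $\psi_q$. We obtain a finite convex combination $\psi=\sum_i\pi_i\psi_{q_i}$ with $\int q\psi\,dP_G\le1/4$ for all $q\in\mathcal Q$. It follows that $P_G\{\psi>1/3\}<\rho$, since otherwise the normalized indicator of this set would belong to $\mathcal Q$.

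Split the lessons into $T$ groups. In group $t$, independently, draw $i$ from $\pi$, select an input for $q_i$, and run $\mathcal A$ with the seed $\omega_t$. The majority $c^\circ$ of the outputs belongs to $\mathcal C$. By Hoeffding's inequality, it errs at a point with $\psi(z)\le1/3$ with probability at most $e^{-T/18}\le n^{-2}$. By Markov's inequality, $\mu(c^\circ)\le\rho+1/n$ with probability at least $1-1/n$. ∎

### 3.3. Selection around a centre

A *tournament* on $\mathcal C$ names a winner for each pair of its members. Let $R(c)$ be the largest distance $d(c,c')$ to a member $c'$ that beats $c$, or zero if there is none. Part (a) below is the selection rule of Birgé (2006). Part (b) is a localized comparison in the spirit of Bousquet and Zhivotovskiy (2021).

**Proposition 4.** *Let $\mathcal C\subset\mathcal G$ be finite lists, and let $\lambda=\ln(n|\mathcal G|)/n$. With $n$ fresh examples the following can be achieved with probability at least $1-1/n$.*

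*(a) Given a tournament on $\mathcal C$, one can choose $c^\dagger\in\mathcal C$, without using labels, so that $d(c^\dagger,c)\le C(R(c)+\lambda)$ for all $c\in\mathcal C$.*

*(b) Given any centre $c^\dagger\in\mathcal G$, one can choose $\hat g\in\mathcal G$ so that*

$$e(\hat g)\le e(g)+C\left(\sqrt{\lambda\,d(g,c^\dagger)}+\lambda\right)\quad\text{for all }g\in\mathcal G.\tag{6}$$

*Proof.* Let $\hat L$, $\hat d$ and $\hat R$ denote empirical values. By Bernstein's inequality and a union bound, with probability at least $1-1/n$ all pairs $g,g'\in\mathcal G$ satisfy $\hat d\le2d+C\lambda$, $d\le2\hat d+C\lambda$, and

$$|\hat L(g)-\hat L(g')-L(g)+L(g')|\le C\left(\sqrt{\lambda\,d(g,g')}+\lambda\right).$$

For (a), let $c^\dagger$ minimize $\hat R$. If $c\ne c^\dagger$, one of the two beats the other. Hence $\hat d(c^\dagger,c)\le\max\{\hat R(c^\dagger),\hat R(c)\}=\hat R(c)$.

For (b), let $\hat g$ minimize

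$$U(g)=\hat L(g)-\hat L(c^\dagger)+C'\left(\sqrt{\lambda\,\hat d(g,c^\dagger)}+\lambda\right).$$

For a large absolute constant $C'$, the value $U(g)$ is at least $L(g)-L(c^\dagger)$ and exceeds it by at most $C(\sqrt{\lambda d(g,c^\dagger)}+\lambda)$. This gives (6). ∎

## 4. Amplification of the rate

The three cases of Theorem 2 are proved in Sections 4.1–4.3. Theorem 3 is proved in Section 4.4.

### 4.1. Exponents below one half

Here $\alpha=b_p$ for some $1\le p\le m$, and $\alpha'=\min\{1/p,1/2\}$. Construct the list of Proposition 3 and apply (6) with $\mathcal G=\mathcal C$ and any centre. If $P(G)<1/4$, one of the constant rules is better than $f$. Otherwise use (5) and (1). In both cases, with probability $1-O(1/n)$,

$$e(\hat g)\le C(\ln n/n)^{1/p}+C(\ln^2n/n)^{1/2}.$$

### 4.2. Exponents from one half to one

Here $\alpha=(1+b_k)/2$ for some $1\le k\le m$, and $\alpha'=(k+1)/(2k)$. Since $b_1\le1/2\le\alpha$, Proposition 3 applies with $p=1$. Construct $\mathcal C$ from the first batch and condition on it. Let $c^\circ$ minimize $\mu$ over $\mathcal C$.

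*The tournament.* Split the second batch into $N$ equal groups, where $N$ is the least odd integer above $8\ln(n|\mathcal C|)$. For a pair $c,c'\in\mathcal C$ let $D=\{x:c(x)\ne c'(x)\}$. Each group acts as follows.

**Step 1.** From half of its lessons it selects an input for $\mathcal A$ by Proposition 2, with $Q_0=P$ and $Q_1=P(\cdot\mid D)$. Let $u$ be the output of $\mathcal A$.

**Step 2.** In the other half it takes the first point $x\in D$, and votes for whichever of $c,c'$ agrees with $u$ at $x$. If there is no such point, it votes arbitrarily.

**Step 3.** It records $u$, and the hybrid rule $v$ that equals $u$ on $D$ and equals $c=c'$ elsewhere.

The majority of the votes decides the winner. Let $\mathcal G$ consist of $\mathcal C$ and all recorded rules. Then $\lambda\le C\ln^2n/n$. On the third batch, choose $c^\dagger$ and then $\hat g$ by Proposition 4.

*Analysis of the tournament.* Put $a_*=(C_2\ln^2n/n)^{1/k}$ with $C_2$ large. Consider an opponent $c'$ with

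$$d(c^\circ,c')\ge\max\{a_*,\ 20\,d(c^\circ,f)\}.\tag{7}$$

Then each group is large enough for Proposition 2, and Step 2 finds a point with probability at least $0.99$. With $Q=P(\cdot\mid D)$ we also have $d_Q(c^\circ,f)\le1/20$. So if $u$ satisfies (iii), it disagrees with $c^\circ$ at that point with probability at most $0.1$.

Call a group *good* if it votes for $c^\circ$ or its rule $u$ satisfies (i) or (ii). By Proposition 1, each group is good with probability at least

$$0.9-0.02-0.01-0.1>3/4.$$

The groups are independent, so most of them are good except with probability $e^{-N/8}\le1/(n|\mathcal C|)$. Hence the following holds with probability at least $1-1/n$:

> (∗) If an opponent satisfying (7) beats $c^\circ$, then some rule $u$ recorded in their contest satisfies (i) or (ii).

*Analysis of the output.* Suppose that some $g\in\mathcal G$ and $r>0$ satisfy

$$e(g)\le-\eta r/2,\qquad d(g,c^\dagger)\le C(r+\lambda).\tag{8}$$

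Then (6) gives $e(\hat g)\le-\eta r/2+C\sqrt{\lambda r}+C\lambda\le C\lambda$, which suffices. If $P(G)<1/4$, a constant rule satisfies (8) with $r=1$.

Otherwise we may assume $\mu(c^\circ)\le C\ln n/n$. Write $R=R(c^\circ)$, so that $d(c^\circ,c^\dagger)\le C(R+\lambda)$. If $R\le\max\{a_*,2\mu(c^\circ)/\eta\}$, then (6) with $g=c^\circ$ gives

$$e(\hat g)\le C\left(\frac{\ln^2n}n\right)^{\frac12+\frac1{2k}},$$

as required.

Now suppose that $R$ is larger, and let $c'$ beat $c^\circ$ at distance $R$. By (∗), one of three cases occurs.

1. We have $d(c^\circ,f)>R/20$. By (1), $e(c^\circ)\le\eta R-R/20\le-\eta R/2$. So (8) holds with $g=c^\circ$ and $r=R$.
2. Some $u$ recorded in this contest satisfies (i). Then (8) holds with $g=u$ and $r=1$.
3. Some $u$ recorded in this contest satisfies (ii). Its hybrid has $e(v)\le R\,e_Q(u)+\mu(c^\circ)\le-\eta R/2$ and $d(v,c^\circ)\le R$. So (8) holds with $g=v$ and $r=R$.

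The total probability of failure is $O(1/n)$.

### 4.3. The exponent one

Let $\theta=\theta_0=1/(100mn_0)$, and in this subsection put $\eta=\theta/100$. The student $\mathcal A$ has accuracy $\kappa/n_0\le\eta$. Let $u$ be its output on $n_0$ unfiltered lessons.

Take $W\subset G$ with $P(W)>0$ and put $Q=P(\cdot\mid W)$. The distribution $(1-\theta)P+\theta Q$ is admissible, and the law of its $n_0$ lessons is within $mn_0\theta=1/100$ of the actual law. So with probability at least $0.94$,

$$(1-\theta)e(u)+\theta L_Q(u)\le\eta.$$

On this event, either $e(u)<-\eta$ or $L_Q(u)\le1/50$.

Run $\mathcal A$ on $N$ disjoint inputs, with $N$ odd and of order $n/n_0$. Let $c$ be the majority vote of the outputs. There are two cases.

(A) Suppose $\Pr\{e(u)<-\eta\}\le0.1$. Then $\mathbb E L_Q(u)\le0.06+0.1+0.02<1/4$ for every $W$. Hence $u$ errs with probability at most $1/4$ at almost every $z\in G$. It follows that $\mathbb E\mu(c)\le e^{-N/8}$, and so $\mu(c)\le e^{-N/16}$ with probability at least $1-e^{-N/16}$.

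(B) Otherwise, with probability at least $1-0.9^N$, one of the outputs has $e(u)<-\eta$.

On a fresh batch, estimate the errors of these $N+1$ rules. All estimates are within $\eta/8$ except with exponentially small probability. Return the empirically best output if its empirical error is below that of $c$ by more than $\eta/2$, and return $c$ otherwise.

The result is never worse than $c$, which settles case (A). In case (B), either $e(c)\le0$, or the empirical gap exceeds $3\eta/4$ and the returned rule has excess error at most $-3\eta/4$. This completes the proof of Theorem 2. ∎

### 4.4. Identification of the Bayes rule

In a Bayes model $e(g)\ge0$, and also $e_Q(g)\ge0$ for $Q=P(\cdot\mid D)$ with $D\subset X$. Thus (i), (ii) and case (B) are impossible. Moreover $P(G)\ge1/2$, and (1) gives

$$d(g,f)\le2\mu(g).\tag{9}$$

*Proof of (a).* We amplify $\iota$ as we did $\varepsilon$. Suppose that $\mathcal A$ attains identification error $\kappa n_0^{-b_k}=\theta_k/1000$ with $n_0$ lessons, for some $0\le k\le m$. When trained on $(1-\theta_k)P+\theta_kQ$, it gives $d_Q(u,f)\le1/1000$ with probability at least $0.95$.

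Let $k=0$. The law of this input is within $1/100$ of the unfiltered one, for every $D$. Hence an unfiltered run has $\Pr\{u(x)\ne f(x)\}\le1/4$ for almost every $x$. A majority vote then has exponentially small identification error, as in case (A).

Let $k\ge1$. Proposition 3 applies with $p=k$, and (9) gives $d(c^\circ,f)\le C(\ln n/n)^{1/k}$. The conclusion of Proposition 1 holds through (iii), and this is all that the proof of (∗) required of $\mathcal A$. Therefore $R(c^\circ)\le\max\{a_*,20d(c^\circ,f)\}$. By Proposition 4(a),

$$d(c^\dagger,f)\le C(\ln^2n/n)^{1/k}.\tag{10}$$

So a gain over the exponent $b_k$ gives the exponent $1/k$, where $1/0=\infty$. The argument after Theorem 2 now proves (a).

*Proof of (b).* Restricting to separable problems shows that $\alpha\le\beta_0$.

The inequality $\alpha\le(1+\beta)/2$ is trivial for $\alpha\le1/2$. If $\alpha=(k+1)/(2k)$, the hypothesis of Section 4.2 holds for large $n_0$. By (9) and (∗), the centre constructed there satisfies (10), so $\beta\ge1/k=2\alpha-1$. If $\alpha=\infty$, case (A) and (9) give $\beta=\infty$.

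For the opposite inequality, note that $\beta=\infty$ implies $\alpha=\infty$, because $e(g)\le d(g,f)$. So assume $\beta\le1$ and $\beta_0>0$. Proposition 3 applies with $p=\max\{1,1/\beta_0\}$ and large $n_0$. If $p\ge2$, the argument of Section 4.1 gives $\alpha\ge\beta_0$.

If $p=1$, let $c^\dagger$ be the output of an identification student with exponent $\beta$, and add it to the list. With probability at least $0.95-1/n$ we have $d(c^\circ,c^\dagger)\le C(\ln^2n/n)^\beta$. To keep the total failure probability below $1/20$, take for $c^\dagger$ the majority of three independent outputs. This at most doubles the distance bound and reduces its failure probability to below $0.01$. Now (6) gives $e(\hat g)\le C(\ln^2n/n)^{(1+\beta)/2}$.

*Proof of (c).* On separable problems, a consistent rule from a VC class has error $O(\ln n/n)$ (Vapnik, 1998), so $\beta_0\ge1$. Also $\beta_0\ge\beta$. Hence $\beta_0\ge(1+\beta)/2$. ∎

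## 5. Some extensions

### 5.1. Model where the labels are withheld

Theorem 3(a) remains true if the student sees only $(x_1,\dots,x_m,x^*)$. Indeed, the list, the tournament, the choice of the centre and the majority vote use labels only through $\mathcal A$. Part (a) therefore covers learning from label proportions, from similarity judgements, and from any other supervision given on independent groups of $m$ points.

### 5.2. Model with more than two classes

Theorems 1 and 2 hold for any finite number $q$ of classes, provided the model is closed under all bounded reweightings. Let $d(g,g')$ be the probability that exactly one of $g,g'$ errs, so that (1) is unchanged. Estimating this distance now uses labels. The proofs change as follows.

- Majority votes become plurality votes.
- The list contains all $q$ constant rules, and the threshold $1/4$ for $P(G)$ becomes $1/(2q)$. Constants may depend on $q$.
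- The set $D$ consists of the examples on which exactly one of $c,c'$ errs. A group votes for the rule that has the same loss as $u$ on its test example.
- The hybrid $v$ follows $u$ wherever $c(x)\ne c'(x)$.

Outside $D$ the hybrid is never worse than $c^\circ$. If it is better there on a set of probability $\nu$, then in case 3 of Section 4.2 we have $e(v)\le-\eta R/2-\nu$ and $d(v,c^\circ)\le R+\nu$. So (8) holds with $r=R+\nu$. The examples of Section 6.1, with all distributions on the two labels allowed, show that every exponent still occurs. Their lower bounds are unchanged, their identification bounds do not use the Bayes property, and (6) applies to the two-rule class.

## 6. Three examples of privileged information

### 6.1. A teacher who waits for several examples

We construct a Bayes model for each exponent in $\Lambda_m$. In each construction all $P$ for which $f$ is a Bayes rule are allowed.

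*Exponents from one half upward.* Let $X=\{0,1\}$, with $f_\sigma(0)=1$ and $f_\sigma(1)=\sigma\in\{-1,1\}$. The teacher announces $\sigma$ exactly when at least $k$ examples of the lesson have $x=1$. Write $a=P\{x=1\}$, and let $1\le k\le m$.

If $a>(3/n)^{1/k}$, an announcement occurs with probability above $0.95$. Hence $\iota(n)\le(3/n)^{1/k}$.

Conversely, take $a=(2n)^{-1/k}/m$, with label $1$ at $x=0$ and fair labels at $x=1$. With probability at least $1/2$ nothing is announced, and the data then carry no information on $\sigma$. Hence $\iota(n)\ge a$.

Thus $\beta=1/k$, and Theorem 3(c) gives $\alpha=(k+1)/(2k)$. A teacher who never announces $\sigma$ has $\beta=0$ and $\alpha=1/2$. One who always does has $\alpha=\infty$.

*Exponents up to one half.* Let $X=\{1,2,\dots\}$ and allow every rule $f$. Fix $2\le p\le m$. The teacher lists $f(1),\dots,f(t)$, where $t$ is the $p$-th largest point of the lesson.

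Put $a=(3/n)^{1/p}<1$, and let $t_0$ be the least positive integer with $P\{x>t_0\}\le a$. Then $P\{x\ge t_0\}>a$. With probability above $0.95$, some lesson reveals $f$ up to $t_0$. So $\varepsilon(n)\le(3/n)^{1/p}$.

Conversely, put mass $a=(2n)^{-1/p}/m$ uniformly on $\{2,\dots,M\}$ and the rest on $1$. Choose the values of $f$ by fair coins and let $y=f(x)$. With probability at least $1/2$ the teacher reveals only $f(1)$. For large $M$, every student then has error at least $a/4$ with conditional probability at least $1/2$. Hence $\alpha=1/p$. With a silent teacher and $a=1$, the same argument gives $\alpha=0$. This completes the proof of Theorem 1.

### 6.2. Unreliable comparisons as privileged information

Theorem 3 turns a proof of consistency into a rate. Let $m=2$, and let $f$ be a Bayes rule from a VC class $H$. The teacher names the harder example, with $x^*=1$ for the first and $x^*=-1$ for the second. Assume only that, when $f$ errs on exactly one example, he names it with probability at least $1/2+\zeta$, for a fixed $\zeta>0$. (For comparisons chosen by the student, see Kane, Lovett, Moran, and Zhang, 2017, and Xu, Zhang, Miller, Singh, and Dubrawski, 2017.)

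Let $E(g,g')$ be the event that, of the two examples, $g$ errs only on $z_1$ and $g'$ errs only on $z_2$. Put

$$S(g,g')=\mathbb E\left[x^*\left(1_{E(g,g')}-1_{E(g',g)}\right)\right].$$

Then $S$ is antisymmetric, and

$$S(f,g)\ge4\zeta\,\mu(g)\big(\mu(g)-e(g)\big)=\zeta\left(d(g,f)^2-e(g)^2\right)\ge0.$$

By uniform convergence, with probability at least $0.95$ all values of $L$ and $S$ can be estimated within some $\delta=\delta(n)\to0$. Choose $g\in H$ with $\hat L(g)\le\min_H\hat L+2\delta$ and $\hat S(g,g')\ge-\delta$ for all $g'\in H$. The rule $f$ qualifies. Any such $g$ has $0\le e(g)\le4\delta$ and $S(f,g)\le2\delta$, so

$$d(g,f)^2\le16\delta^2+2\delta/\zeta.$$

Thus $\iota(n)\to0$, and Theorem 3 gives $\alpha\ge3/4$.

### 6.3. A teacher whose rule is only the best in its class

The last example shows that closure under reweighting cannot be dropped.

**Proposition 5.** *For every real $t>1$ there are a class $H$ of finite VC dimension and a collection of pairs $(f,K)$, with $f\in H$ and $m=1$, that have the following property. If exactly those $P$ are allowed for which $f$ minimizes $L$ over $H$, then $\varepsilon(n)$ is of order $n^{-(t+1)/(2t)}$.*

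*Proof.* Let $X$ be the disjoint union of sets $A_j,B_j$, $j\ge1$, with $|A_j|=2^j$ and $|B_j|=j2^j$. Let $f_{j,\sigma}$ equal $\sigma$ on $A_j$ and $1$ elsewhere. The class $H$ consists of these rules and of their modifications at one point of $A_j$ and one point of $B_j$. Each member differs at no more than two points from a member of a class of VC dimension one, so $H$ has finite VC dimension.

A teacher with a modified rule names it. A teacher with the rule $f_{j,\sigma}$ holds an arbitrary secret function $s:A_j\to\{-1,1\}$ and always announces $j$. If $x\in A_j$, he also announces $\sigma$: surely if $y\ne s(x)$, and with probability $j^{1-t}$ otherwise.

*Upper bound.* The student uses $\sigma$ if it is announced, and the majority label seen in $A_j$ otherwise. Put

$$a=P(A_j),\qquad \nu=P\{x\in A_j,\ y\ne s(x)\},\qquad \Delta=e(f_{j,-\sigma})\ge0.$$

If $\max\{\nu,aj^{1-t}\}>3/n$, then $\sigma$ is announced with probability above $0.95$. If $\Delta^2>20a/n$, the majority is right with probability above $0.95$, by Chebyshev's inequality. Assume that neither holds.

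Compare $f$ with its modification at $x\in A_j$ and at the lightest point of $B_j$. Optimality gives $P(x,-\sigma)-P(x,\sigma)\le1/|B_j|$, and so

$$P(x,-\sigma)\le P(x,-s(x))+1/|B_j|.$$

Summing over $A_j$ gives $a\le\Delta+2\nu+2/j$. Since $\Delta\le\sqrt{20a/n}\le a/2+10/n$, we obtain

$$a\le\min\{4/j+32/n,\ 3j^{t-1}/n\}\le36\,n^{-1/t}.$$

The excess error is at most $\Delta\le\sqrt{20a/n}$, which has the stated order.

*Lower bound.* Let $j=\lceil(10n)^{1/t}\rceil$, and let $x$ be uniform on $A_j\cup B_j$, so that $a=1/(j+1)$. Put $\gamma=(na)^{-1/2}/10$. Draw $\sigma$ uniformly, and draw the values $s(x)$ independently with mean $\sigma\gamma$. Set $y=s(x)$ on $A_j$ and $y=1$ on $B_j$.

The size of $A_j$ exceeds every power of $n$. So with probability $1-o(1)$ no sample point repeats and the average of $s$ has sign $\sigma$. The latter event makes $f_{j,\sigma}$ optimal in $H$, because all points have equal mass.

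An announcement occurs with probability at most $1/10$. The laws of the independently labelled samples under the two values of $\sigma$ have divergence at most $3na\gamma^2=0.03$. By Pinsker's inequality, the two laws of the student's data differ by less than $1/3$ for large $n$. So with probability at least $1/3$, the output differs from $\sigma$ on at least half of $A_j$.

Given $\sigma$ and the sample, the unseen labels are independent of the output. By Hoeffding's inequality, the excess error is then at least $a\gamma/4$, except with probability $o(1)$. Hence for some admissible pair $(\sigma,s)$ this happens with probability above $1/20$. Finally, $a\gamma$ is of order $n^{-(t+1)/(2t)}$. ∎

### 6.4. Analysis of the results

The logarithm in (3) cannot be removed altogether, for a reason known from Massart and Nédélec (2006). Take $m=1$, a silent teacher, rules equal to $1$ at exactly one positive integer, and label noise at most $1/4$. Here $d(g,f)\le2e(g)$, so $\iota(n)\to0$ and Theorem 3 gives $\alpha\ge1$.

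Now let $x$ be uniform on $M=\lceil4n/\ln n\rceil$ points, with noise exactly $1/4$. The $M$ resulting distributions have pairwise divergence $(\ln3)/M$. By Fano's inequality, for large $n$ every student errs on some point with probability at least $1/2$, and each such point costs $1/(2M)$. Thus $\alpha=1$, while $\varepsilon(n)$ is at least of order $\ln n/n$. We do not know whether $\ln^2n$ in (3) can always be replaced by $\ln n$.

The examples also show where exponents outside $\Lambda_m$ must come from. For lessons of size $m$, no choice of privileged space, correcting functions or noise can produce them in a model closed under reweighting. They require a promise about the distribution that reweighting destroys, such as a Tsybakov condition or exact optimality in a misspecified class.
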